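# Learnable Class Probabilities Need Not Have Generators of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Every conditional class probability is the mean of a generator, a function of the predictor and an independent noise variable. We ask whether a learnable model of binary class probabilities can be approximated, under every predictor distribution, by generators that form a class of finite VC or pseudo-dimension once the noise is fixed. The answer is no. For any unbounded growth bound on the fat-shattering dimension, however slow, we construct a model with values in $[1/4,3/4]$ that obeys the bound. Yet every generator class with error $\varepsilon<1/4$ has infinite dimension on a set of noise values of probability at least $1/2-2\varepsilon$. We also find an exponential gap in logistic regression with $d\times d$ matrix predictors of bounded operator norm and coefficients of bounded nuclear norm. At any fixed nontrivial accuracy, $O(\log d)$ labels suffice to learn the class probability, whereas the smallest generator dimension is of exact order $\sqrt d$. Choosing the generator class from $O(\log d)$ unlabeled observations lowers this dimension to $O(\log d)$. Any fixed number of unlabeled observations leaves it polynomial in $d$.

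**Keywords:** Conditional generator, fat-shattering dimension, noise outsourcing, Ramsey theory, semi-supervised learning.

## 1 Introduction

By the noise-outsourcing lemma (Kallenberg, 2002), a label $Y$ can be simulated from a predictor $X$ as $G(\eta,X)$, where $\eta$ is independent noise. Zhou et al. (2022) made this the basis of conditional generative learning. Wang et al. (2023) carried it to semi-supervised classification, starting from the premise that learning a class probability and learning its generator are equivalent. They train a classifier and a generator to agree on unlabeled data. Their analysis balances approximation error against the complexity of network classes fixed in advance.

For a single distribution, the two objects carry the same information. Learning, however, concerns a whole model, and the lemma says nothing about the complexity of the resulting family of generators. One direction is known: averages of classes of uniformly bounded VC dimension are learnable (Ben Yaacov, 2009). We study the converse. Does every learnable model arise, at least approximately, in this way? If it did, the method of approximation plus pseudo-dimension would apply to every learnable model.

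The closest work concerns deterministic completions of partially specified classifiers. Alon et al. (2022) found learnable partial classes with no completion of finite VC dimension. Bourneuf et al. (2026) used Ramsey theory to show that large-margin halfspaces have no completion of dimension-free VC dimension. These results do not settle our question, for two reasons. A class probability must be specified everywhere and be learnable at every scale. Moreover, noise can remove the obstruction, as random projections do for large-margin halfspaces. Kamath et al. (2020) proved lower bounds for randomized representations, but for linear classes.

A second line of work concerns one-way communication, which Kremer et al. (1999) related to VC dimension under product distributions. Gavinsky et al. (2008) proved a square-root lower bound on message length for the hidden matching problem, and Raz (1999) gave a square-root protocol for a related geometric problem. A bound on message length does not bound VC dimension from below: threshold functions have VC dimension one and can require arbitrarily long messages.

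Our contributions, all for binary labels and for approximation under every predictor distribution, are as follows.

1. We construct a model that least squares learns at the rate $(\log n)/n$, up to an arbitrarily slowly growing factor, but that has no nontrivial approximation by generators of finite dimension. The noise space is arbitrary. The result is sharp: a bound on the fat-shattering dimension guarantees such generators if and only if it stays bounded as the scale tends to zero.

2. In norm-constrained logistic regression with $d\times d$ matrix predictors, we show that the smallest generator dimension at fixed nontrivial accuracy is of order $\sqrt d$, although $O(\log d)$ labels suffice. The proof extends the hidden matching bound from message length to VC dimension.

3. We determine, within a factor of order $\log\log d$, how many unlabeled observations are needed to select a generator class of polylogarithmic dimension in that model.

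Section 2 introduces the framework, and Section 3 describes the generator classes used for the upper bounds. Section 4 states the results and the main lemmas. Section 5 concludes. Proofs are in the Appendix.

## 2 Generator classes for classification

### 2.1 Class probabilities and generators

Let $X\in\mathcal X$ and $Y\in\{0,1\}$. A *model* is a family $\mathcal S=\{S_w\}$ of candidates for $S(x)=\mathbb P(Y=1\mid X=x)$. The predictor distribution $P_X$ is unrestricted.

Let $(\mathcal E,P_\eta)$ be any probability space. A *generator class* $\mathcal G$ is a set of measurable functions $G:\mathcal E\times\mathcal X\to[0,1]$. It is *hard* if its members take values in $\{0,1\}$. Write $\bar G(x)=\mathbb E_\eta G(\eta,x)$. The approximation error of $\mathcal G$ is

$$
A(\mathcal G,\mathcal S)=\sup_{P_X}\ \sup_{S\in\mathcal S}\ \inf_{G\in\mathcal G}\ \mathbb E\,|\bar G(X)-S(X)| .
$$

The approximating generator may depend on both $S$ and $P_X$. The definition covers softmax outputs, and it covers ordinary classifier networks, which ignore $\eta$. The *quantile generator* $G_S(\eta,x)=\mathbf 1\{\eta<S(x)\}$, with $\eta$ uniform on $[0,1]$, satisfies $\bar G_S=S$.

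### 2.2 Measures of complexity

Points $x_1,\dots,x_t$ are *pseudo-shattered* by a class if there are levels $y_i$ such that $(\mathbf 1\{f(x_i)>y_i\})_{i\le t}$ takes all $2^t$ values as $f$ ranges over the class. They are *$\gamma$-shattered* if this can be done with $|f(x_i)-y_i|\ge\gamma$ throughout. The largest such $t$ are the pseudo-dimension $\mathrm{Pdim}$ and the fat-shattering dimension $\mathrm{fat}_\gamma$. For binary classes, $\mathrm{Pdim}$ is the VC dimension. If $\mathrm{fat}_\gamma(\mathcal S)<\infty$ for all $\gamma>0$, then $\mathcal S$ is learnable uniformly over $P_X$ (Alon et al., 1997).

We measure a generator class by its *section dimension*

$$
\dim_{\mathcal G}(\eta)=\mathrm{Pdim}\{G(\eta,\cdot):G\in\mathcal G\}.
$$

This never exceeds the pseudo-dimension of $\mathcal G$ on $\mathcal E\times\mathcal X$. Our lower bounds therefore also apply to that quantity, which is the one controlled for networks by Bartlett et al. (2019).

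### 2.3 The matrix logistic model

Let $\sigma(t)=1/(1+e^{-t})$ and fix $R>0$. The model $\mathcal M_d$ consists of the functions

$$
S_W(X)=\sigma(R\langle W,X\rangle),\qquad \|W\|_*\le1,\quad \|X\|_{\rm op}\le 1 .
$$

Here $W,X\in\mathbb R^{d\times d}$, $\langle W,X\rangle=\mathrm{tr}(W^\top X)$, and $\|\cdot\|_*$ is the nuclear norm. The constant $1/2$ approximates $\mathcal M_d$ with error $\varepsilon_R=\tanh(R/2)/2$, so only accuracies below $\varepsilon_R$ are of interest.

## 3 Implementation

### 3.1 A projection generator

The following construction for $\mathcal M_d$ is an analogue of the protocol of Raz (1999). Put $m=\lceil\sqrt d\rceil$ and $T=\lceil R^2/\varepsilon^2\rceil$. Write $W=\sum_k s_ku_kv_k^\top$, where $(s_k)$ is a probability vector and each $u_k,v_k$ is a unit vector or zero.

The noise consists of uniform variables $U,U_1,\dots,U_T$ and standard Gaussian $m\times d$ matrices $\Gamma_t,\Gamma_t'$ for $t\le T$, all independent. Use $U_t$ to draw an index $k_t$ from $(s_k)$, and set

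$$
Z=\frac1{Tm^2}\sum_{t=1}^T(\Gamma_tu_{k_t})^\top\,\Gamma_tX\Gamma_t'^{\top}\,(\Gamma_t'v_{k_t}),\qquad G_W(\eta,X)=\mathbf 1\{U<\sigma(RZ)\}. \tag{1}
$$

### 3.2 Selection from unlabeled data

The second construction builds a cover from unlabeled data, as in Benedek and Itai (1991) and Balcan and Blum (2010). It applies to models that are separable in the supremum norm.

> **Algorithm 1** Selecting a generator class
>
> **Require:** unlabeled data $X_1,\dots,X_N$ with empirical distribution $P_N$; accuracy $\varepsilon$.
>
> 1. Go through a fixed dense sequence in $\mathcal S$. Keep a function if its $L_2(P_N)$ distance from every function already kept exceeds $\varepsilon/2$.
> 2. Return the class $\widehat{\mathcal G}$ of quantile generators of the kept functions.

## 4 Theoretical results

### 4.1 Existence of generators of finite dimension

**Lemma 1.** *If $\mathrm{fat}_\gamma(\mathcal S)\le D$ for all $\gamma>0$, then the quantile generators of $\mathcal S$ have section dimension at most $D$ for every $\eta$.*

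No weaker growth condition suffices.

**Theorem 1.** *Let $\varphi:(0,1]\to[3,\infty)$ be nonincreasing, with $\varphi(\gamma)\to\infty$ as $\gamma\to0$. There is a countable model $\mathcal S$ on a countable set $\mathcal X$, with values in $[1/4,3/4]$, such that:*

*(i) $\mathrm{fat}_\gamma(\mathcal S)\le\varphi(\gamma)$ for all $\gamma\in(0,1]$;*

*(ii) for every noise space and every generator class with $A(\mathcal G,\mathcal S)\le\varepsilon<1/4$, we have $\dim_{\mathcal G}(\eta)=\infty$ on a measurable set of probability at least $1/2-2\varepsilon$.*

The probability in (ii) is exact. It is attained by the quantile generators of the functions clipped to $[1/4+\varepsilon,3/4-\varepsilon]$. The class probabilities are bounded away from zero and one, as in Condition (C1) of Wang et al. (2023).

**Corollary 1.** *The model of Theorem 1 has the following properties.*

*(i) For absolute constants $c,C>0$, all $n\ge2$, all $P_X$ and all $S\in\mathcal S$, the least squares estimator from $n$ labeled observations satisfies*
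$$\mathbb E\|\hat S-S\|_{L_2(P_X)}^2\le C\varphi(c/n)\,\frac{\log n}{n}.$$

*(ii) No class of finite pseudo-dimension has approximation error below $1/4$. This includes every ReLU generator or classifier network of fixed size.*

*(iii) If $\mathcal G$ is hard and $A(\mathcal G,\mathcal S)<1/4$, then for a set of $\eta$ of positive probability, the class $\{G(\eta,\cdot):G\in\mathcal G\}$ is not PAC learnable, even from noiseless pairs $(X,G(\eta,X))$.*

**Remark 1.** The obstruction concerns the generator as a function. Estimating only the distribution of its output is the same problem as estimating $S$. The results therefore do not contradict those of Wang et al. (2023), which assume smoothness in a fixed dimension.

### 4.2 Sharp bounds for the matrix logistic model

**Theorem 2.** *Fix $R>0$ and $0<\varepsilon<\varepsilon_R$. There are positive constants $c,C,d_0$, depending only on $R$ and $\varepsilon$, such that the following hold for $d\ge d_0$.*

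*(i) Least squares over $\mathcal M_d$ satisfies $\mathbb E\|\hat S-S\|^2_{L_2(P_X)}\le C\sqrt{(\log d)/n}$ for all $P_X$ and all $S\in\mathcal M_d$.*

*(ii) For every noise space and every generator class with $A(\mathcal G,\mathcal M_d)\le\varepsilon$, we have $\dim_{\mathcal G}(\eta)\ge c\sqrt d$ on a measurable set of probability at least $c$.*

*(iii) The hard generators (1) satisfy $\sup_{W,X}|\bar G_W(X)-S_W(X)|\le\varepsilon$ and have section dimension at most $C\sqrt d$ for every $\eta$.*

Part (i) is a standard bound, included for comparison; see Aaronson (2007) for a closely related result. By (ii), a bound of the form "approximation error plus pseudo-dimension over $n$" cannot certify accuracy $\varepsilon$ until $n$ is of order $\sqrt d$. This holds for every architecture fixed in advance. Random features do not help, since their randomness can be included in $\eta$.

### 4.3 The role of unlabeled data

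A *selection rule* maps i.i.d. observations $X_1,\dots,X_N\sim P_X$, and possibly independent randomness, to a generator class $\widehat{\mathcal G}$. It has *error at most $\varepsilon$* if

$$
\mathbb E\inf_{G\in\widehat{\mathcal G}}\|\bar G-S\|_{L_1(P_X)}\le\varepsilon\qquad\text{for all }P_X\text{ and all }S\in\mathcal S .
$$

It has *dimension at most $V$* if always $\dim_{\widehat{\mathcal G}}(\eta)\le V$ for every $\eta$. For the upper bound we use the following condition, in which the $g_i$ are independent standard normal variables.

**(G)** For all $N$ and $x_1,\dots,x_N$, we have $\mathbb E\sup_{S\in\mathcal S}\sum_ig_iS(x_i)\le\kappa\sqrt N$.

The model $\mathcal M_d$ satisfies (G) with $\kappa=(R/4)\sqrt{2\log(2d)}$. The model of Theorem 1 with $\varphi(\gamma)=3+\log(1/\gamma)$ satisfies (G) with an absolute constant.

**Theorem 3.** *(i) Suppose that $\mathcal S$ is separable in the supremum norm and satisfies (G), and that $N\ge144\kappa^2/\varepsilon^2$. Then Algorithm 1 has error at most $\varepsilon$ and dimension at most $C\kappa^2/\varepsilon^2$, where $C$ is an absolute constant.*

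*(ii) Fix $R>0$ and $0<\varepsilon<\varepsilon_R$. There is $c=c(R,\varepsilon)>0$ such that, for all $d$ and $N$, every selection rule for $\mathcal M_d$ with error at most $\varepsilon$ and dimension at most $V$ satisfies*
$$V+1\ge c\,d^{\,c/(N+1)}.$$

Thus unlabeled data can reduce the dimension from infinite to finite in Theorem 1, and from $\sqrt d$ to $O(\log d)$ in Theorem 2. In the matrix model, $O(\log d)$ unlabeled observations suffice for polylogarithmic dimension, and order $\log d/\log\log d$ are necessary.

**Remark 2.** Theorem 3 concerns the choice of the class. It is not a gain in minimax risk, since the predictors of a labeled sample can serve the same purpose.

### 4.4 Structure of the lower bounds

Let $\pi^+$ and $\pi^-$ be distributions on a finite set $\mathcal X_0\times\mathcal W_0$ of predictors and model indices. For an array $C(x,w)$, write $\pi^\pm C$ for its expectations. The *dimension* of $C$ is the pseudo-dimension of $\{C(\cdot,w):w\in\mathcal W_0\}$.

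Call $(\pi^+,\pi^-)$ *$(V,\alpha)$-indistinguishable* if $\pi^+C-\pi^-C\le\alpha$ for every binary array of dimension at most $V$. The same inequality then holds for $[0,1]$-valued arrays of dimension at most $V$, because $C=\int_0^1\mathbf 1\{C>\tau\}\,d\tau$.

**Lemma 2.** *Let $(\pi^+,\pi^-)$ be $(V,\alpha)$-indistinguishable, and let $\Delta=\mathbb E_{\pi^+}S_w(x)-\mathbb E_{\pi^-}S_w(x)$. If $A(\mathcal G,\mathcal S)\le\varepsilon$, then $\dim_{\mathcal G}(\eta)>V$ on a measurable set of probability at least $\Delta-2\varepsilon-\alpha$.*

The next two lemmas supply such pairs.

**Lemma 3.** *For all integers $V,L\ge1$ and all $\alpha>0$, there are a finite set $\mathcal V$ and an array $M:\mathcal V^2\to[0,1]$, with $M(\cdot,w)\equiv0$ for some $w$, such that:*

*(a) if $t\ge4$ points are $\gamma$-shattered by $\{M(\cdot,w)\}$, then $t\le8V+7$ and $\gamma\le1/(2L)$;*

*(b) there is a $(V,\alpha)$-indistinguishable pair with $\pi^+M=1$ and $\pi^-M=0$.*

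The array rises from $0$ to $1$ in $L$ steps. Each step is hidden in a block that arrays of dimension $V$ cannot predict. The blocks are linked so that every shattered set of four or more points stays inside one block, and hence sees only one step.

For the second pair, fix $\rho\in(0,1)$ and integers $b,T$ with $1\le T\le(1-\rho)b$. Draw $z=(u,v)$ uniformly from $\{\pm1\}^{b}\times\{\pm1\}^b$. Independently, draw distinct rows $i_1,\dots,i_T$ and distinct columns $k_1,\dots,k_T$ uniformly. Let $\pi^\pm$ be the law of $(A,z)$, where

$$
A=\pm\sum_{j=1}^Tu_{i_j}v_{k_j}\,e_{i_j}e_{k_j}^\top . \tag{2}
$$

This is the hidden matching distribution of Gavinsky et al. (2008), in bipartite form. Note that $\|A\|_{\rm op}=1$ and $u^\top Av=\pm T$.

**Lemma 4.** *For an absolute constant $C_0$ and every $V\ge0$, the pair (2) is $(V,\,C_0(V+1)/(\rho\sqrt b))$-indistinguishable.*

Packing bounds for VC classes apply under product distributions, and (2) is far from a product. We therefore plant one entry at a time and approximate the array afresh at each step. This resembles the stage argument of Göös et al. (2025).

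## 5 Conclusions

Noise outsourcing preserves the conditional distribution, but it need not preserve the complexity of a model. The loss can be infinite for a model that is learnable at nearly the parametric rate, and it is exponential in a standard matrix regression model. In both examples, choosing the generator class from unlabeled data avoids the loss.

Two questions remain. The model in Theorem 1 comes from a Ramsey construction, and an explicit model with the same properties would be of interest. We also do not know whether the exponent of order $1/N$ in Theorem 3(ii) is attained when $N$ is small compared with $\log d$.

## Appendix

### A.1 Results used

**(H)** (Haussler, 1995.) Let a binary class have VC dimension at most $V$, let $\mu$ be a probability measure, and let $0<\delta\le1$. Any subset with pairwise $L_1(\mu)$ distances above $\delta$ has at most $e(V+1)(2e/\delta)^V$ members.

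**(MV)** (Mendelson and Vershynin, 2003.) There are absolute constants $c,K>0$ such that, for every probability measure $\mu$ and $0<\delta<1$, a $[0,1]$-valued class has $L_2(\mu)$ covering number at radius $\delta$ at most $(2/\delta)^{K\,\mathrm{fat}_{c\delta}}$.

A set of copies of a graph is a *forest of copies* if it can be listed as $F_1,F_2,\dots$ with the following property. Each $F_j$ meets the union of its predecessors in at most one vertex, or in exactly two vertices that form an edge of both $F_j$ and that union.

**(RR)** (The girth Ramsey theorem; Reiher and Rödl, 2023.) For every finite graph $F$ and all integers $r,q\ge2$, there are a finite graph and a system $\mathcal F$ of copies of $F$ in it with two properties. Every $r$-coloring of the edges makes some member of $\mathcal F$ monochromatic. Every set of at most $q$ members of $\mathcal F$ is contained in a forest of copies from $\mathcal F$.

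We also use symmetrization, contraction, Gaussian comparison, Sudakov's minoration and Dudley's bound in their standard forms (Ledoux and Talagrand, 1991).

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose that the sets $\{x:S(x)>\eta\}$ shatter $t$ points. Only finitely many functions are involved, so their values above $\eta$ at these points are all at least $\eta+2\gamma$ for some $\gamma>0$. The points are then $\gamma$-shattered at level $\eta+\gamma$. Hence $t\le D$. ∎

*Lemma 2.* Let $P_w$ be the conditional law of $x$ given $w$ under $(\pi^++\pi^-)/2$. For $\varepsilon'>\varepsilon$, choose $G_w\in\mathcal G$ with $\|\bar G_w-S_w\|_{L_1(P_w)}\le\varepsilon'$, and put $C_\eta(x,w)=G_w(\eta,x)$. Then

$$
\mathbb E_\eta(\pi^+C_\eta-\pi^-C_\eta)\ge\Delta-2\varepsilon'.
$$

The event $E$ that the finite array $C_\eta$ has dimension above $V$ is measurable. The integrand is at most $1$ on $E$ and at most $\alpha$ off $E$. Hence $P_\eta(E)\ge\Delta-2\varepsilon'-\alpha$. Take the union of these events along a sequence $\varepsilon'\downarrow\varepsilon$. ∎

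### A.3 Proof of Lemma 3

Put $s=4V+3$ and $\alpha_0=\min\{\alpha,1\}/(2L+1)$.

**Step 1: one block.** We find an integer $n\ge2$ and disjoint nonempty sets $E^+,E^-\subset[n]^2$ such that $E^+$ contains no $s\times s$ rectangle and

$$
\big|\mathrm{avg}_{E^+}C-\mathrm{avg}_{E^-}C\big|\le\alpha_0 \tag{3}
$$

for every binary array $C$ on $[n]^2$ such that $C$ or its transpose has dimension at most $V$.

We first count these arrays; see Alon et al. (2011) for related counts. Let $\delta=n^{-1/(V+1)}$. By (H), the functions $C(\cdot,w)$ lie within Hamming distance $\delta n$ of $K=O(n^{V/(V+1)})$ centers. An array is determined by the centers, the center assigned to each $w$, and the corrections. So the number of arrays is at most

$$
2\cdot2^{nK}K^n(n+1)^{\delta n^2}=\exp\{O(n^{2-1/(V+1)}\log n)\},
$$

with constants depending on $V$.

Now keep each element of $[n]^2$ independently with probability $p=n^{-2/(s+1)}$. The expected number of $s\times s$ rectangles kept is at most $n^{2s}p^{s^2}/(s!)^2=n^2p/(s!)^2$. Delete one element from each. For some outcome, this leaves a rectangle-free set of size at least $n^2p/2=n^{2-1/(2V+2)}/2$.

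Group this set into $m$ disjoint pairs, discarding one element if necessary. In each pair, use a fair coin to assign one element to $E^+$ and the other to $E^-$. By Hoeffding's inequality, a fixed array violates (3) with probability at most $2\exp(-m\alpha_0^2/2)$. Since $m$ is of order at least $n^{2-1/(2V+2)}$, a union bound succeeds for large $n$.

The array $\mathbf 1_{E^+}$ and its transpose have dimension less than $2s$. Indeed, if $2s$ points were shattered, then $2^s\ge s$ functions would equal one on the first $s$ of them, giving an $s\times s$ rectangle.

For $\ell=1,\dots,L$, let $B_\ell$ be the complete bipartite graph on two copies of $[n]$. Label the edges in $E^+$ by $\ell$ and all other edges by $\ell-1$.

**Step 2: linking the blocks.** Call a graph with edge labels in $\{0,\dots,L\}$ *admissible* if it is triangle-free and has a family of subgraphs, called *blocks*, such that:

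- each block is a labeled copy of some $B_\ell$;
- two distinct blocks never share two nonadjacent vertices;
- every 4-cycle lies in a block.

The disjoint union $H_0$ of $B_1,\dots,B_L$ is admissible. Let $r=\lfloor1/\alpha_0\rfloor+1$.

*Claim.* Given a finite admissible graph $H$ and a label $\ell$, there is a finite admissible graph $H'$ such that every $r$-coloring of its edges leaves a labeled copy of $H$ whose edges with label $\ell$ all have one color.

To prove the claim, let $F$ have all the vertices of $H$ and its edges with label $\ell$. Apply (RR) with $q=4$. For each member of $\mathcal F$, fix an isomorphism from $F$ and use it to transfer all edges, labels and blocks of $H$. Let $H'$ be the union of these copies of $H$.

By induction along its ordering, each member of a forest of copies is an induced subgraph of the union. Hence two members of $\mathcal F$ share at most one vertex or one common edge. That edge has label $\ell$ in both copies of $H$, so the labels on $H'$ are consistent. It also follows that blocks from different copies share no nonadjacent vertices.

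A triangle or 4-cycle in $H'$ uses edges from at most four copies. It therefore lies in a graph built by successively gluing copies of $H$ along at most one vertex or one edge. Such a gluing creates no new triangle. A new 4-cycle would have one vertex strictly on each side of the gluing. These two vertices are nonadjacent, so both would be adjacent to the two ends of the gluing edge, which would give a triangle. Thus $H'$ is triangle-free, and each 4-cycle lies in one copy of $H$, hence in a block. The coloring property follows from (RR). This proves the claim.

Apply the claim successively for $\ell=0,\dots,L$, starting from $H_0$, and then add an isolated vertex. Call the result $H$ and its vertex set $\mathcal V$. Passing to nested copies in reverse order gives:

$(\ast)$ Every $r$-coloring of the edges of $H$ leaves a labeled copy of $H_0$ in which edges with equal labels have equal colors.

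Define $M(x,w)$ as the label of $\{x,w\}$ divided by $L$ if this pair is an edge, and as $0$ otherwise.

**Step 3: proof of (a).** Let $x_1,\dots,x_t$, with $t\ge4$, be $\gamma$-shattered at levels $y_i$. The levels are positive, so $M(x_i,w)>y_i$ implies that $x_i$ and $w$ are adjacent.

Let $\mathcal W_1$ consist of $2^{t-2}$ indices realizing the patterns that are high at both $x_1$ and $x_2$. Any two of them form a 4-cycle with $x_1$ and $x_2$. The vertices $x_1,x_2$ are nonadjacent, because $H$ is triangle-free. Hence exactly one block $B$ contains both, and $\mathcal W_1\subset B$.

For $i\ge3$, the vertex $x_i$ is adjacent to at least $2^{t-3}\ge2$ members $w,w'$ of $\mathcal W_1$. The 4-cycle $x_1,w,x_i,w'$ lies in a block that shares the nonadjacent vertices $w,w'$ with $B$. This block is therefore $B$.

Thus $x_3,\dots,x_t$ lie on one side of $B$ and are $\gamma$-shattered by indices on the other side. On $B$, the array $M$ is a constant plus $L^{-1}\mathbf 1_{E^+}$ or its transpose. Hence $2\gamma\le1/L$ and $t-2\le2s-1=8V+5$.

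**Step 4: proof of (b).** Let $p$ be a convex combination of binary arrays on $\mathcal V^2$ of dimension at most $V$. Put $\bar p(x,w)=\{p(x,w)+p(w,x)\}/2$, and color each edge by $\lfloor\bar p/\alpha_0\rfloor$.

In the copy of $H_0$ given by $(\ast)$, there are numbers $p_\ell$ such that $\bar p\in[p_\ell,p_\ell+\alpha_0)$ on all edges with label $\ell$. Apply (3) to both orientations of $B_\ell$ and average. This gives $p_\ell\le p_{\ell-1}+2\alpha_0$.

Consequently there are edges $e^+$ and $e^-$, with labels $L$ and $0$, such that $\bar p(e^+)-\bar p(e^-)\le(2L+1)\alpha_0\le\alpha$. Orienting them suitably, we get $p(e^+)-p(e^-)\le\alpha$.

This holds for every $p$. By the minimax theorem for finite games, there is a distribution on such oriented pairs $(e^+,e^-)$ under which $\mathbb E\{C(e^+)-C(e^-)\}\le\alpha$ for every binary array of dimension at most $V$. Take its two marginals as $\pi^+$ and $\pi^-$. ∎

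### A.4 Proofs of Theorem 1 and Corollary 1

For each $k\ge1$, choose $L_k$ with $\varphi(1/(4L_k))\ge8k+7$. Let $(\mathcal V_k,M_k)$ be given by Lemma 3 with $V=k$, $L=L_k$ and $\alpha=1/k$. Let $\mathcal X$ be the disjoint union of the sets $\mathcal V_k$. For $w\in\mathcal V_k$, define

$$
S_w(x)=\begin{cases}1/4+M_k(x,w)/2,&x\in\mathcal V_k,\\ 1/4,&x\notin\mathcal V_k.\end{cases}
$$

Suppose that $t\ge4$ points are $\gamma$-shattered. Some $S_w$ exceeds $1/4$ at all of them, so they lie in one $\mathcal V_k$. On $\mathcal V_k$, every function indexed outside $\mathcal V_k$ equals $1/4$, as does the function indexed by the isolated vertex. The points are therefore $2\gamma$-shattered by $\{M_k(\cdot,w)\}$. Lemma 3(a) gives $\gamma\le1/(4L_k)$ and $t\le8k+7\le\varphi(\gamma)$. Since $\varphi\ge3$, this proves (i).

Lemmas 2 and 3(b), with $\Delta=1/2$, give events $E_k$ of probability at least $1/2-2\varepsilon-1/k$ on which $\dim_{\mathcal G}(\eta)>k$. The event $\limsup_kE_k$ has probability at least $1/2-2\varepsilon$, and on it $\dim_{\mathcal G}(\eta)=\infty$. This proves (ii). ∎

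For Corollary 1(i), Theorem 11.4 of Györfi et al. (2002) bounds the least squares risk by $C(1+\log\mathcal N)/n$. Here $\mathcal N$ is the largest empirical $L_1$ covering number at radius $c/n$. Now apply (MV). Part (ii) follows from Theorem 1(ii) and the finite pseudo-dimension of fixed networks (Bartlett et al., 2019). Part (iii) holds because binary classes of infinite VC dimension are not PAC learnable (Blumer et al., 1989). ∎

### A.5 Proof of Lemma 4

**Step 1: a level-two inequality.** This is a form of the inequality used by Gavinsky et al. (2008). Let $u,v$ be independent uniform sign vectors. Let $\xi$ be a function of $(u,v)$ with at most $J$ values, and put $Q_\xi=\mathbb E(uv^\top\mid\xi)$. We claim that

$$
\big(\mathbb E\|Q_\xi\|_F^2\big)^{1/2}\le2\log(2eJ). \tag{4}
$$

Let $D$ be a matrix with $\|D\|_F=1$ and singular values $s_i$. Since $\cosh t\le e^{t^2/2}$, replacing $u$ and then $v$ by standard Gaussian vectors can only increase $\mathbb E\exp(u^\top Dv/2)$. Therefore

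$$
\mathbb E\exp(u^\top Dv/2)\le\prod_i(1-s_i^2/4)^{-1/2}\le(3/4)^{-1/2}<2 .
$$

For a value $a$ of $\xi$ with $Q_a\ne0$, take $D=Q_a/\|Q_a\|_F$. Jensen's inequality gives $\mathbb P(\xi=a)\exp(\|Q_a\|_F/2)\le2$, and this is trivial if $Q_a=0$. Hence $\mathbb E\exp(\|Q_\xi\|_F/2)\le2J$. Inequality (4) follows from the concavity of $y\mapsto\log^2(ey)$ on $[1,\infty)$.

**Step 2: the product case.** Let $A$ be a uniform partial matching of size $T'$ in a $b'\times b'$ matrix, with independent uniform signs. Let $z=(u,v)$ be uniform and independent of $A$. We claim that every binary array $C(A,z)$ of dimension at most $V$ satisfies

$$
\big|\mathbb E\{C(A,z)\,u^\top Av\}\big|\le C_1(V+1)\sqrt{T'}/b' \tag{5}
$$

for an absolute constant $C_1$.

Let $\mu$ be the law of $A$. For $k\ge0$, (H) gives a map $z\mapsto z_k$ with at most $N_k\le\exp\{C(V+1)(k+1)\}$ values such that $\|C(\cdot,z)-C(\cdot,z_k)\|_{L_1(\mu)}\le4^{-k}$. Put $D_0=C(A,z_0)$ and $D_k=C(A,z_k)-C(A,z_{k-1})$ for $k\ge1$. Since $\mu$ has finite support, $C=\sum_kD_k$ almost surely, with finitely many nonzero terms. Also $\mathbb ED_k^2\le5\cdot4^{-k}$.

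The variable $D_k$ depends on $z$ only through $\xi_k=(z_k,z_{k-1})$, with $\xi_0=z_0$ and $N_{-1}=1$. For a fixed matrix $Q$, independence of the signs gives $\mathbb E\langle A,Q\rangle^2=T'\|Q\|_F^2/b'^2$. By the Cauchy–Schwarz inequality and (4),

$$
|\mathbb E(D_k\,u^\top Av)|=|\mathbb E(D_k\langle A,Q_{\xi_k}\rangle)|\le\sqrt5\,2^{-k}\,\frac{\sqrt{T'}}{b'}\cdot2\log(2eN_kN_{k-1}).
$$

Summing over $k$ proves (5).

**Step 3: planting.** Fix $\theta\in\{\pm1\}$. Let $\nu_t$ be the law under which the entry $y_j$ of $A$ at $(i_j,k_j)$ equals $\theta u_{i_j}v_{k_j}$ for $j\le t$ and is an independent uniform sign for $j>t$. Then $\nu_T=\pi^\theta$, and $\nu_0$ does not depend on $\theta$.

Put $\chi_j=y_ju_{i_j}v_{k_j}$. The density of $\nu_{t+1}$ with respect to $\nu_t$ is $1+\theta\chi_{t+1}$. Under $\nu_t$ the entries with $j>t$ are exchangeable, and $C$ does not depend on their order. Thus

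$$
\nu_{t+1}C-\nu_tC=\frac{\theta}{T-t}\,\mathbb E_{\nu_t}\Big(C\sum_{j>t}\chi_j\Big).
$$

Condition on $(i_j,k_j,u_{i_j},v_{k_j})$ for $j\le t$. The remaining parts of $A$ and $z$ are then distributed as in Step 2, with $T'=T-t$ and $b'=b-t\ge\rho b$. Restricting an array does not increase its dimension. So (5) gives

$$
|\nu_{t+1}C-\nu_tC|\le\frac{C_1(V+1)}{\rho b\sqrt{T-t}} .
$$

Summing over $t<T$ and over both values of $\theta$ proves the lemma with $C_0=4C_1$. ∎

### A.6 Proof of Theorem 2

*(i)* The map $t\mapsto\sigma(Rt)$ is $(R/4)$-Lipschitz. Gaussian comparison and the matrix Gaussian series bound (Tropp, 2015, Theorem 4.1.1) give

$$
\mathbb E\sup_W\sum_{i=1}^Ng_iS_W(X_i)\le\frac R4\,\mathbb E\Big\|\sum_{i=1}^Ng_iX_i\Big\|_{\rm op}\le\frac R4\sqrt{2N\log(2d)} .
$$

This is (G). Symmetrization and contraction for the squared loss bound the least squares risk by $C\kappa/\sqrt n$.

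*(ii)* Choose $\rho\in(0,1/2)$ so small that

$$
g:=\sigma(R(1-2\rho))-\sigma(-R(1-2\rho))-2\varepsilon>0 . \tag{6}
$$

For $d\ge1/\rho$, use (2) with $b=d$ and $T=\lfloor(1-\rho)d\rfloor$, and put $X=A$ and $W=uv^\top/d$. Then $\|W\|_*=1$ and $\langle W,X\rangle=\pm T/d$, so $\Delta-2\varepsilon\ge g$.

Take $V+1=\lfloor g\rho\sqrt d/(2C_0)\rfloor$, which is positive for large $d$. By Lemmas 2 and 4, $\dim_{\mathcal G}(\eta)\ge V+1$ with probability at least $g/2$.

*(iii)* For a unit vector $u$, put $\hat u=\Gamma^\top\Gamma u/m$. Then

$$
\mathbb E\hat u=u,\qquad\mathbb E\hat u\hat u^\top=I/m+(1+1/m)uu^\top\preceq I/m+2uu^\top .
$$

For an independent $\hat v$ defined in the same way, it follows that

$$
\mathbb E(\hat u^\top X\hat v)^2\le\frac{\|X\|_F^2}{m^2}+\frac{2\|Xv\|^2+2\|X^\top u\|^2}{m}+4(u^\top Xv)^2\le9 .
$$

Thus $Z$ in (1) is an average of $T$ independent variables with mean $\langle W,X\rangle$ and variance at most $9$. Consequently $|\bar G_W(X)-S_W(X)|\le3R/(4\sqrt T)\le\varepsilon$.

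For fixed $\eta$, the function $G_W(\eta,X)$ thresholds a polynomial of degree two in the $2Tm$ coordinates of the vectors $\Gamma_tu_{k_t}$ and $\Gamma'_tv_{k_t}$. The coefficients of this polynomial do not depend on $W$. Such a class has VC dimension $O(Tm)$ (Anthony and Bartlett, 1999, Theorem 8.3). ∎

### A.7 Proof of Theorem 3

*(i)* By Sudakov's minoration and (G), the logarithm of the number of kept functions is at most $C\kappa^2/\varepsilon^2$. A finite class has VC dimension at most the base-two logarithm of its size. This proves the dimension bound.

Every $S\in\mathcal S$ is within $\varepsilon/2$ of a kept function in $L_1(P_N)$. Symmetrization, contraction and (G) give

$$
\mathbb E\sup_{S,S'}(P_X-P_N)|S-S'|\le4\sqrt{\pi/2}\;\kappa/\sqrt N\le\varepsilon/2 .
$$

Hence the error is at most $\varepsilon$. For the model of Theorem 1 with $\varphi(\gamma)=3+\log(1/\gamma)$, condition (G) follows from (MV) and Dudley's bound.

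*(ii)* Take $\rho$ and $g$ as in (6). Put $K=\lceil2(N+1)/g\rceil$ and $b=\lfloor d^{1/K}/2\rfloor$. If $b<1/\rho$, then $d^{1/K}$ is bounded and the assertion holds for small $c$. Otherwise put $T=\lfloor(1-\rho)b\rfloor$.

Draw $z=(z_1,\dots,z_K)$, where the $z_j=(u_j,v_j)$ are independent uniform pairs of sign vectors in $\mathbb R^b$. Let $\psi_j=(u_j,v_j)/\sqrt{2b}\in\mathbb R^{2b}$, and define

$$
W_z=\bigotimes_{j=1}^K\psi_j\psi_j^\top,\qquad X_j(A)=I\otimes\dots\otimes\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}\otimes\dots\otimes I ,
$$

with the displayed block in position $j$. Pad both matrices with zeros to size $d\ge(2b)^K$. They satisfy the norm constraints, and $\langle W_z,X_j(A)\rangle=u_j^\top Av_j/b$.

Let $P_z$ be the law of $X_j(A)$ when $j$ and the sign in (2) are uniform and $A$ is drawn from (2) given $z_j$. Give the rule $N$ observations from $P_z$. By averaging, we may fix its internal randomness so that its error, averaged over $z$, is below any prescribed $\varepsilon'>\varepsilon$.

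For each possible sample and every $z$, choose $G_z\in\widehat{\mathcal G}$ nearly minimizing the $L_1(P_z)$ distance from $\bar G_z$ to $S_{W_z}$. The average error can be kept at most $\varepsilon'$. Let $\delta_j$ be the mean of $\bar G_z(X_j(A))$ under the plus sign minus its mean under the minus sign, given $z$ and the sample. As in Lemma 2,

$$
\mathbb E\,\frac1K\sum_{j=1}^K\delta_j\ \ge\ g+2\varepsilon-2\varepsilon'. \tag{7}
$$

At most $N$ positions $j$ occur in the sample, and for these we use $\delta_j\le1$. For any other $j$, condition on the sample and on all $z_l$ with $l\ne j$. Then $\widehat{\mathcal G}$ is fixed and $z_j$ is still uniform. For each $\eta$, the array $(A,z_j)\mapsto G_z(\eta,X_j(A))$ has dimension at most $V$. By Lemma 4, the conditional mean of $\delta_j$ is at most $C_0(V+1)/(\rho\sqrt b)$.

Substituting in (7) and letting $\varepsilon'\downarrow\varepsilon$ gives

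$$
g\le\frac NK+\frac{C_0(V+1)}{\rho\sqrt b}\le\frac g2+\frac{C_0(V+1)}{\rho\sqrt b}.
$$

Since $b\ge d^{1/K}/4$ and $K\le(2/g+1)(N+1)$, the result follows. ∎
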